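\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Nonreversible MCMC from gradient-free learned transforms:\\ worst-case limits of the generalized Metropolis--Hastings recipe}
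\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Metropolis--Hastings (GMH) rule turns any proposal, such as a trained invertible network on an augmented space, into an exact and typically nonreversible sampler. Both the training and the loss of reversibility are meant to speed up convergence. We study what they can achieve for gradient-free GMH samplers, whose proposals and auxiliary distribution depend on the target only through $B$ stored bits. The architecture, the auxiliary space and the amount of training are arbitrary. Consider strongly log-concave targets in large dimension $d$ with condition number $2\le\kappa\le d^2$, and let $B$ be at most quasi-polynomial in $d$. Up to polylogarithmic factors, the best worst-case mixing time from a warm start is $d\kappa$ if $B\le d^2$, and $d\sqrt\kappa$ if $B\ge d^2\log_2\kappa$. The reversible random walk Metropolis algorithm attains both rates, the second with a linear preconditioner. The main result is the lower bound. Its proof shows that a GMH chain moves diffusively unless it can propose moves with acceptance ratio close to one, and constructs targets on which $B$ bits are not enough to find useful moves of this kind.
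\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods explore a density $\pi_0\propto e^{-U}$ on $\R^d$ by running a chain that leaves it invariant. They are commonly compared on the class $\cU_{d,\kappa}$ of differentiable potentials $U$ such that $U-|\cdot|^2/2$ is convex and $\nabla U$ is $\kappa$-Lipschitz. The simplest method is the random walk Metropolis algorithm (RWM). It is reversible, uses no gradient, needs no training, and has the following guarantee.

\begin{theorem}[{\citealp[Theorem~1]{alpw}}]\label{thm:rwm}
For every $U\in\cU_{d,\kappa}$, RWM with $\mathrm N(0,I/(2\kappa d))$ increments has spectral gap at least $c/(d\kappa)$, where $c>0$ is universal.
\end{theorem}

Two ways of doing better have received much attention. One is to add a momentum or a direction and give up reversibility \citep{gustafson,clp,al}. The other is to replace the random walk by a transform trained on the target \citep{song,levy,albergo,spanbauer}. \citet{thin} combine them. Their generalized Metropolis--Hastings (GMH) rule builds a $(\pi,S)$-reversible kernel from an arbitrary proposal, and they give conditions under which the resulting neural samplers converge. They leave open how fast the best such sampler is. We answer this question, in the worst case over $\cU_{d,\kappa}$, for transforms that evaluate neither $U$ nor $\nabla U$ at sampling time.

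\textbf{Contribution \#1: a diffusive bound for GMH chains.}
In general, lifting can reduce a relaxation time to its square root \citep{clp,el}. Proposition~\ref{prop:diffusive} shows that a GMH chain can obtain such a gain only through proposals whose acceptance ratio is close to one. All other moves add up diffusively, whatever the auxiliary variables are. The proof adapts the forward--backward martingale decomposition of \citet{lz}. The weight $\alpha/(1-\alpha)$ that appears in it is familiar from one-dimensional persistent walks, as in \citet{syed}.

\textbf{New challenges.}
Mixing lower bounds for Metropolis algorithms usually concern a given form of proposal: RWM \citep{alpw,hl}, Langevin or Hamiltonian proposals \citep{lst,wsc}, or multiple proposals \citep{pz}. For the persistent random walk, \citet{dubail} proves an upper bound of order $d\kappa$ and notes that a matching lower bound is missing. Oracle lower bounds \citep{chewi} cover all algorithms, but assume that nothing about the target is known in advance. None of these results covers a network that has been fitted to $U$ with unlimited effort. Such a network could try to move along the level sets of $U$, which is exactly what a nonreversible chain needs.

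\textbf{Contribution \#2: a lower bound for all gradient-free architectures.}
Suppose that training writes $B$ bits, and put $\Lambda=\log\{d\kappa(B+2)\}$. Our main result, Theorem~\ref{thm:main}, applies when $\kappa\ge2$ and $d\ge C\Lambda^9$. For every gradient-free GMH architecture, it gives one target in $\cU_{d,\kappa}$ on which \emph{every} setting of the bits needs at least
\begin{equation}\label{eq:nstar}
n_*=\frac{c\,d}{\Lambda^{8}}\,\max\Bigl\{\min\bigl(\sqrt\kappa,\;d\Lambda^{-9}\bigr),\;\kappa\,2^{-80B/d^2}\Bigr\}
\end{equation}
steps. The bound applies to convergence in total variation from a warm start, and to ergodic averages from a stationary start.

\textbf{Contribution \#3: sharpness and application to particular algorithms.}
For $B\le d^2$, Theorem~\ref{thm:rwm} matches \eqref{eq:nstar} up to powers of $\Lambda$. For $B\ge d^2\log_2\kappa$ and $\kappa\le d^2$, we check that RWM preconditioned by the target covariance does the same. Thus, for $\kappa\le d^2$, no gradient-free GMH sampler with polynomially many bits improves on the worst case of linearly preconditioned RWM by more than a polylogarithmic factor. This covers the NICE and lifted samplers of \citet{thin} when their layers do not call $\nabla U$. It does not cover L2HMC or other gradient-based methods.

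All proofs are in the appendices. Appendix~\ref{app:notation} lists the notation and the published results that we use.

\section{$(\pi,S)$-reversibility and the limits of the GMH rule}\label{sec:main}

Throughout, $d\ge3$, and $c,C$ denote positive universal constants that may change from line to line.

\subsection{Gradient-free designs}

We first recall the GMH rule \citep[Section~2.1]{thin}. Let $s$ be an involution preserving a probability $\pi$ on $\ms Z$, and let $Q$ be a Markov kernel. Put $\check\nu(\rmd z,\rmd z')=\pi(\rmd z)Q(z,\rmd z')$, let $\check\nu^s$ be its image under $(z,z')\mapsto(s(z'),s(z))$, and let $h=\rmd\check\nu/\rmd(\check\nu+\check\nu^s)$. An acceptance function is a measurable $\ms a\colon\R_+\to[0,1]$ with $\ms a(0)=0$ and $t\,\ms a(1/t)=\ms a(t)$. From $z$, the GMH kernel draws $z'\sim Q(z,\cdot)$ and moves there with probability
\[
\alpha(z,z')=\ms a\bigl(h(s(z'),s(z))/h(z,z')\bigr).
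\]
Otherwise it moves to $s(z)$. The only property of $\alpha$ that our lower bound uses is $(\pi,S)$-reversibility: the measure $\alpha\check\nu$ is invariant under $(z,z')\mapsto(s(z'),s(z))$.

\begin{definition}\label{def:design}
A (gradient-free) design consists of a standard Borel space $\ms V$, a Markov kernel $\varphi$ from $\R^d$ to $\ms V$ and, for each $k\ge1$, the following objects on $\ms Z=\R^d\times\ms V$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item a Markov kernel $R_k$ and a measurable involution $s_k$, each of which keeps $x$ fixed and preserves $\varphi(x,\cdot)$;
\item a Markov kernel $Q_k$ and an acceptance function $\ms a_k$.
\end{enumerate}
Given $U$, put $\pi(\rmd x,\rmd v)=\pi_0(\rmd x)\varphi(x,\rmd v)$. The state $Z_k=(X_k,V_k)$ is obtained from $Z_{k-1}$ by applying $R_k$ and then the GMH kernel of $(\pi,s_k,Q_k,\ms a_k)$.
\end{definition}

The objects in a design do not depend on $U$. The target enters through the factor $e^{U(x)-U(x')}$ of the acceptance ratio, so a step costs one evaluation of $U$. The kernels $R_k$ describe full or partial refreshments. Cycles of different kernels are allowed. So are random mixtures, by including the index of the kernel in $v$.

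An \emph{architecture with $B$ bits} is a family $\mathfrak A$ of at most $2^B$ designs. \emph{Training} is any rule that selects a member of $\mathfrak A$ with full knowledge of $U$.

For a design $\mathcal D$, let $\tau(U,\mathcal D)$ be the least $t\ge1$ such that $\|\mathrm{Law}(X_t)-\pi_0\|_{\rm TV}\le1/4$ for every initial law $\mu_0(\rmd x)\varphi(x,\rmd v)$ with $\mu_0\le4\pi_0$. The minimax mixing time is
\[
\tau^*(d,\kappa,B)=\inf_{|\mathfrak A|\le2^B}\ \sup_{U\in\cU_{d,\kappa}}\ \min_{\mathcal D\in\mathfrak A}\ \tau(U,\mathcal D).
\]

\subsection{A diffusive bound}

Let $\bar Q_k(z,\cdot)$ be the image of $Q_k(z,\cdot)$ under $s_k$. Let $p_k$ be the density of $\pi(\rmd z)\bar Q_k(z,\rmd z')$ with respect to a finite dominating measure $\check\lambda_k$ that is symmetric in $(z,z')$, and write $p_k^\top(z,z')=p_k(z',z)$. Define
\[
\check\mu_k=\min(p_k,p_k^\top)\,\check\lambda_k,\qquad \ell_k=\log(p_k^\top/p_k),
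\]
with $\ell_k=0$ where $p_kp_k^\top=0$. Thus $\ell_k$ is the log acceptance ratio, and $\check\mu_k$ is a symmetric measure whose marginals are at most $\pi$. For $n\ge1$ and a function $D\ge0$ of the two positions, put
\begin{equation}\label{eq:energy}
\cE_n(D)=\sum_{k=1}^n\int D(x,x')\,\omega_n(\ell_k)\,\rmd\check\mu_k,\qquad
\omega_n(\ell)=\min\bigl\{n,\max(1,1/|\ell|)\bigr\}.
\end{equation}
This quantity does not depend on the choice of the $\check\lambda_k$.

\begin{proposition}\label{prop:diffusive}
Let $F$ be a bounded measurable map from $\R^d$ to a Euclidean space, and let $D(x,x')=|F(x')-F(x)|^2$. For any design and any target, if $Z_0\sim\pi$, then
\[
\E|F(X_t)-F(X_0)|^2\le9\,\cE_n(D)\qquad\text{for all }t\le n.
\]
\end{proposition}

\subsection{Hard targets and the lower bound}

For a matrix $A$, let $D_A(x,y)$ be the squared sine of the angle between $Ax$ and $Ay$. Let $\gamma$ be the standard Gaussian law on $\R^d$.

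The first construction adds many random soft walls to a Gaussian. A move that changes the direction of $x$ then has an unpredictable acceptance ratio. The failure probability below is doubly exponentially small in $\Lambda$, which permits a union bound over an architecture.

\begin{proposition}\label{prop:rough}
Let $\kappa_0\ge1$, $\Lambda\ge\log d$ and $d\ge C\Lambda^9\sqrt{\kappa_0}$. There is a random even convex function $W\ge0$, with $\kappa_0$-Lipschitz gradient and $\gamma(e^{-W})\ge e^{-d/\Lambda}$, that has the following property. For every design and every $n\le e^\Lambda$, the target $U=|\cdot|^2/2+W$ satisfies
\[
\cE_n(D_I)\le\frac{Cn\Lambda^8}{d\sqrt{\kappa_0}}
\]
with probability at least $1-2^{-e^\Lambda}$.
\end{proposition}

The second construction rotates a target that is wide along a subspace $\ms P$ and narrow in the other directions. Training can store some of the wide directions, and the current position reveals one more. The next result limits how well proposals can be aligned with the remaining ones.

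\begin{proposition}\label{prop:rotation}
Let $d\ge40$, $B\ge0$ and $\eta=2^{-40B/d^2}/(8e^4)$. Fix a subspace $\ms P$ of dimension $\lfloor d/2\rfloor$, a probability $\mu$ and a Markov kernel $\Gamma$ on $\R^d$. Let $O$ be a Haar orthogonal matrix and let $\mu_O$ be the image of $\mu$ under $O^\top$. With probability at least $1-2^{-B-2}$, there is a subspace $\ms E$ of dimension at most $d/4$ such that
\begin{equation}\label{eq:aligned}
\dist(y,\;O^\top\ms P+\ms E+\R x)\ \ge\ \eta\,\dist(y,\;\ms E+\R x)
\end{equation}
outside a set of pairs $(x,y)$ of $\mu_O(\rmd x)\Gamma(x,\rmd y)$-measure at most $e^{-d}$.
\end{proposition}

Together, the three propositions give the main result.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds. Let $\kappa\ge2$, $B\ge0$, $\Lambda=\log\{d\kappa(B+2)\}$ and $d\ge C\Lambda^9$, and define $n_*$ by \eqref{eq:nstar}. For every architecture with $B$ bits there is an even $U\in\cU_{d,\kappa}$ such that, for every design $\mathcal D$ in the architecture:
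\begin{enumerate}[label=(\roman*),noitemsep]
\item $\tau(U,\mathcal D)>n_*$;
\item for each $1\le t\le n_*$ there is a measurable $f\colon\R^d\to\{-1,1\}$ such that, when $Z_0\sim\pi$,
\[
\E\Bigl|t^{-1}\sum_{i=1}^tf(X_i)-\pi_0(f)\Bigr|\ge\frac12 .
\]
\end{enumerate}
\end{theorem}

We have not optimized the powers of $\Lambda$ or the number $80$. The theorem is a statement about large $d$.

\section{Applications and examples}\label{sec:applications}

\subsection{Preconditioned random walks}

To see that Theorem~\ref{thm:main} is sharp, it suffices to spend the bits on an approximation of the target covariance, the preconditioner used by \citet{haario}. A linear preconditioner need not reduce the condition number \citep{hl}. However, the rejection rate of RWM is governed by the Fisher information \citep{rgg,sv}, and Lemma~\ref{lem:fisher} bounds its trace after preconditioning.

\begin{proposition}\label{prop:upper}
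Let $2\le\kappa\le d^2$ and $B\ge0$. There is a family of at most $2^B$ lazy RWM kernels with Gaussian increments such that, for every $U\in\cU_{d,\kappa}$, one of them satisfies
\[
\tau\le C\,d\,\bigl(\sqrt\kappa+\kappa\,2^{-B/d^2}\bigr)\log^4d .
\]
\end{proposition}

For $\kappa\le d^2$ we have $\min(\sqrt\kappa,d\Lambda^{-9})\ge\sqrt\kappa\,\Lambda^{-9}$, so the two bounds combine as follows.

\begin{corollary}\label{cor:minimax}
Let $2\le\kappa\le d^2$, $B\ge0$, $\Lambda=\log\{d\kappa(B+2)\}$ and $d\ge C\Lambda^9$. Then
\[
c\,\Lambda^{-17}\,d\bigl(\sqrt\kappa+\kappa\,2^{-80B/d^2}\bigr)\ \le\ \tau^*(d,\kappa,B)\ \le\ C\,\Lambda^4\,d\bigl(\sqrt\kappa+\kappa\,2^{-B/d^2}\bigr).
\]
In particular, fix $r\ge1$ and suppose that $B\le\exp(\log^rd)$. As $d\to\infty$, up to powers of $\log d$, the time $\tau^*$ equals $d\kappa$ if $B\le d^2$ and $d\sqrt\kappa$ if $B\ge d^2\log_2\kappa$.
\end{corollary}

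Between these two regimes, the bounds differ by the constant in the exponent.

\subsection{Generalized Hamiltonian dynamics and lifted kernels}

\begin{example}[NICE]
In \citet[Section~3.1]{thin}, $v=p$ is a momentum with a symmetric density, $s(x,p)=(x,-p)$, and $Q(z,\cdot)=\delta_{\Phi(z)}$. The map $\Phi$ composes leapfrog steps whose forces are neural networks. Full refreshment of $p$ is a choice of $R_k$, and so is autoregressive refreshment of a Gaussian momentum. Randomized refreshment is obtained by adding a coin to $v$. If the networks do not call $U$ or $\nabla U$, and all weights and tuning parameters occupy $B$ bits, Theorem~\ref{thm:main} applies. No restriction on the step size, the number of layers or the Lipschitz constants is needed.
\end{example}

\begin{example}[Lifted conditional invertible transforms]
In \citet[Section~3.2]{thin}, $\ms V=\{-1,1\}$, $s(x,v)=(x,-v)$, and the proposal in direction $v$ is $G_{v,x}(p)$ for a fresh noise $p$. Theorem~\ref{thm:main} applies when both $G_{1,x}$ and $G_{-1,x}$ are gradient-free networks. With $s$ equal to the identity, it also covers independence samplers based on flows \citep{albergo} and involutive networks \citep{spanbauer}.
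\end{example}

\begin{example}[Persistent random walks]
The guided walk of \citet{gustafson} and the persistent Metropolis chain of \citet{dubail} are designs. Let their parameters be tuned to the target on any grid of at most $2^{d^2}$ values. Under the assumptions of Theorem~\ref{thm:main} with $B=d^2$, they need $c\,d\kappa/\log^8(d\kappa)$ steps in the worst case.
\end{example}

\paragraph{Scope.}
Definition~\ref{def:design} excludes proposals that call $\nabla U$, such as L2HMC and the Langevin half of the MALA-cIT kernel of \citet{thin}. It also excludes other uses of density values: multiple tries, delayed rejection, the persistent uniform variable of \citet{neal}, and minimal flip rates computed from integrated acceptance probabilities.

The auxiliary law may depend on $U$ only through the stored bits, so the chain cannot learn during the run. Some restriction of this kind is necessary for the $d\kappa$ bound when $\kappa$ is very large, since unrestricted algorithms need only polynomially many evaluations in $d$ and $\log\kappa$ \citep{lv}. Finally, all bounds are worst-case. They leave room for large gains on targets that a small network can describe.

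\appendix

\section{Notation and standard results}\label{app:notation}

We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. We use the following results.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F:lc} \citep{bgl} Let $U\in\cU_{d,\kappa}$ and $X\sim\pi_0$. Then $\Var f(X)\le\E|\nabla f(X)|^2$, so $\mathrm{Cov}(X)\preceq I$. Also $\PP(|\ps a{X-\E X}|>b)\le2e^{-b^2/(2|a|^2)}$. If $U$ is $C^2$, the Brascamp--Lieb inequality $\Var f\le\E\ps{(\nabla^2U)^{-1}\nabla f}{\nabla f}$ holds. Under any law with Poincar\'e constant $\kappa$, a $1$-Lipschitz $f$ satisfies $\|f-\E f\|_{L^p}\le Cp\sqrt\kappa$ for $p\ge1$.

\item\label{F:convex} A convex $f$ with $L$-Lipschitz gradient satisfies
\[
f(y)\ge f(x)+\ps{\nabla f(x)}{y-x}+|\nabla f(y)-\nabla f(x)|^2/(2L).
\]
The Legendre transform of a finite $L^{-1}$-strongly convex function has an $L$-Lipschitz gradient.

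\item\label{F:poisson} \citep{lp} Let $\xi$ be a Poisson process with finite intensity $\lambda$, and let $g\ge0$. Then $\E e^{-\sum_{a\in\xi}g(a)}=\exp\int(e^{-g}-1)\,\rmd\lambda$, and the same formula holds for imaginary $g$. Reweighting by $e^{-\sum g(a)}$ gives a Poisson process with intensity $e^{-g}\lambda$. For bounded $f$,
\[
\Var f(\xi)\le\E\int\{f(\xi\cup\{a\})-f(\xi)\}^2\lambda(\rmd a).
\]
The expected number of $j$-element subsets of $\xi$ lying in a symmetric set $A$ is $\lambda^{\otimes j}(A)/j!$.

\item\label{F:esseen} \citep{esseen} For a real random variable $Y$ and $\epsilon>0$,
\[
\sup_{y}\PP(|Y-y|\le\epsilon)\le C\epsilon\int_{-1/\epsilon}^{1/\epsilon}|\E e^{iuY}|\,\rmd u .
\]

\item\label{F:gauss} A standard Gaussian vector $G$ in $\R^j$ satisfies $\PP(||G|/\sqrt j-1|>\epsilon)\le2e^{-cj\epsilon^2}$. A $d\times j$ standard Gaussian matrix has norm larger than $\sqrt d+\sqrt j+u$ with probability at most $e^{-u^2/2}$ \citep{ds}. Project a uniform unit vector of a space of dimension at most $4j$ onto a $j$-dimensional subspace. For $\eta\le1/4$, the projection has length at most $\eta$ with probability at most $(4\eta)^j$ \citep[Lemma~2.2]{dg}.

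\item\label{F:kls} \citep{klartag} Let $\mu$ be a log-concave law on $\R^d$ with covariance at most $I$. If $A_1,A_2,A_3$ is a measurable partition, then
\[
\mu(A_3)\ge c(\log d)^{-1/2}\dist(A_1,A_2)\min\{\mu(A_1),\mu(A_2)\}.
\]

\item\label{F:ls} \citep[Corollary~1.5]{ls} Let $P$ be a lazy $\pi_0$-reversible kernel and $0<s<1/2$. Suppose that $\int_AP(x,A^c)\pi_0(\rmd x)\ge\Phi\,\{\pi_0(A)-s\}$ whenever $s<\pi_0(A)\le1/2$, where $0<\Phi\le1$. If $\mu_0\le4\pi_0$, then $\|\mu_0P^t-\pi_0\|_{\rm TV}\le4s+4(1-\Phi^2/2)^t$.
\end{enumerate}

\section{Proofs of Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:diffusive}}

Put $\bar\alpha_k(z,z')=\alpha_k(z,s_k(z'))$. The $(\pi,S)$-reversibility of step $k$ says exactly that $\bar\alpha_kp_k\check\lambda_k$ is a symmetric measure. Hence, almost everywhere,
\begin{equation}\label{eq:alpha}
\bar\alpha_kp_k\le\min(p_k,p_k^\top),\qquad\text{and so}\qquad\bar\alpha_k\le e^{\ell_k}\ \text{ on }\{\ell_k<0\}.
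\end{equation}

Step $k$ can be carried out as follows. Draw $Y_k\sim R_k(Z_{k-1},\cdot)$, then $Y_k'\sim\bar Q_k(Y_k,\cdot)$, then a Bernoulli variable $A_k$ with mean $\bar\alpha_k(Y_k,Y_k')$. Let $(\tilde Y_k,\tilde Y_k')$ be $(Y_k',Y_k)$ if $A_k=1$, and $(Y_k,Y_k')$ otherwise. Finally set $Z_k=s_k(\tilde Y_k)$. Since $Y_k\sim\pi$, the symmetry above shows that
\begin{equation}\label{eq:swap}
(\tilde Y_k,\tilde Y_k',A_k)\ \text{ has the same law as }\ (Y_k,Y_k',A_k).
\end{equation}

Let $g(z,z')=F(x')-F(x)$ and
\[
\psi_k(z,z',a)=g(z,z')\,\1\{\ell_k(z,z')\le-1/n\}\,\frac{a-\bar\alpha_k(z,z')}{1-\bar\alpha_k(z,z')} .
\]
Put $M_k=\psi_k(Y_k,Y_k',A_k)$ and $\tilde M_k=\psi_k(\tilde Y_k,\tilde Y_k',A_k)$. Below, $g$ and $\ell_k$ are evaluated at $(Y_k,Y_k')$. If $A_k=0$, then $M_k=\tilde M_k$. If $A_k=1$, the antisymmetry of $g$ and $\ell_k$ gives $M_k-\tilde M_k=g\,\1\{|\ell_k|\ge1/n\}$. As $R_k$ and $s_k$ do not move $x$,
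\begin{equation}\label{eq:decomp}
F(X_t)-F(X_0)=\sum_{k\le t}M_k-\sum_{k\le t}\tilde M_k+\sum_{k\le t}A_k\,g\,\1\{|\ell_k|<1/n\}.
\end{equation}

Each $M_k$ is centred given everything drawn before $A_k$, so the $M_k$ are orthogonal in $L^2$. By \eqref{eq:swap}, $\E[\tilde M_k\mid\tilde Y_k]=0$. The later steps depend on step $k$ only through $\tilde Y_k$, so $\tilde M_k$ is orthogonal to $\tilde M_j$ for $j>k$. By \eqref{eq:alpha},
\[
\E|\tilde M_k|^2=\E|M_k|^2=\int_{\ell_k\le-1/n}\frac{|g|^2\,\bar\alpha_k}{1-\bar\alpha_k}\,p_k\,\rmd\check\lambda_k
\le\int_{\ell_k\le-1/n}\frac{|g|^2}{1-e^{\ell_k}}\,\rmd\check\mu_k
\le\int|g|^2\omega_n(\ell_k)\,\rmd\check\mu_k .
\]
The last step uses $1-e^{-u}\ge\min(1,u)/2$ and the symmetry of $\check\mu_k$. The first two sums in \eqref{eq:decomp} therefore have second moment at most $\cE_n(D)$. So does the third, by the Cauchy--Schwarz inequality, because $\omega_n=n$ on $\{|\ell|<1/n\}$. The triangle inequality in $L^2$ concludes the proof. \qed

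\subsection{Proof of Proposition~\ref{prop:rough}}

The construction is a softened random polytope in the spirit of \citet{nazarov}. The small universal constants $c_0,c_1\le1$ are fixed in Lemma~\ref{lem:regular}. The constant in the hypothesis $d\ge C\Lambda^9\sqrt{\kappa_0}$ is chosen afterwards. In particular, $d$ and $\Lambda$ may be assumed large. Set
\[
b^2=30\Lambda,\qquad K=\frac{c_0d}{b^4},\qquad w=\frac1{b\sqrt{\kappa_0}},\qquad\beta=\frac{c_1}{b^6},\qquad\phi(t)=\beta\Bigl(\frac{(|t|-b)_+}{w}\Bigr)^2 .
\]
Let $M=Kb\,e^{b^2/2}$, and let $\lambda$ be $M$ times the restriction of $\mathrm N(0,I/d)$ to $\ms A=\{a:|a|^2\le3/2\}$. For a Poisson process $\xi$ with intensity $\lambda$, put
\[
W_\xi(x)=\sum_{a\in\xi}\phi(\ps ax),\qquad\zeta(x)=\E e^{-W_\xi(x)},\qquad\bar\cZ=\gamma(\zeta).
\]
The value $W_\xi(x)$ depends only on the points of $\xi$ in the cap $\ms C_x=\{a\in\ms A:|\ps ax|>b\}$. Define the ball and the shell
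\[
\ms B=\{x:|x|\le(1+b^{-2})\sqrt d\},\qquad\ms S=\{x\in\ms B:|x|\ge(1-b^{-2})\sqrt d\}.
\]
Since $(b-1/b)/(1+b^{-2})\ge b-2/b$, the Gaussian tail bound gives a universal $C_1$, independent of $c_0$ and $c_1$, such that
\begin{equation}\label{eq:cap}
\lambda(\ms C_x)\le\lambda\{a:|\ps ax|>b-1/b\}\le C_1K\qquad(x\in\ms B).
\end{equation}
Moreover, if $\pi_0\propto e^{-W}\gamma$ with $W$ even and convex with Lipschitz gradient, then \ref{F:lc} gives
\begin{equation}\label{eq:q}
\pi_0\{x:a\in\ms C_x\}\le q:=2e^{-b^2/3}=2e^{-10\Lambda}\qquad(a\in\ms A).
\end{equation}

We begin with three lemmas. Put $k_0=\lceil db^2\rceil$.

\begin{lemma}\label{lem:regular}
There is a measurable set $\ms G$ of finite configurations, with $\PP(\xi\in\ms G)\ge1/2$, on which the following hold.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every cap $\ms C_x$ with $x\in\ms B$ contains at most $k_0$ points of $\xi$.
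\item The restriction of $W_\xi$ to $\ms B$ extends, measurably in $\xi$, to an even convex function $W\ge0$ with $\kappa_0$-Lipschitz gradient.
\item We have $\gamma(e^{-W})\ge\bar\cZ/3\ge e^{-d/\Lambda}$, and $\pi_0\propto e^{-W}\gamma$ satisfies $\pi_0(\ms S^c)\le e^{-5\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ball $\ms B$ has a $(2b)^{-1}$-net of size at most $(1+8b\sqrt d)^d\le e^{d\Lambda}$. If $x'$ is a net point nearest to $x$, then $\ms C_x\subset\{a:|\ps a{x'}|>b-1/b\}$. By \eqref{eq:cap}, this set contains more than $k_0$ points with probability at most $(eC_1K/k_0)^{k_0}\le e^{-k_0}$. So (a) fails with probability at most $e^{-29d\Lambda}$.

(b) We have $M\le e^{b^2}$. Apply \ref{F:gauss} with $u^2=8k_0b^2$, and count subsets with \ref{F:poisson}. Outside an event of probability $\sum_{j\le2k_0}M^je^{-4k_0b^2}/j!\le e^{1-2k_0b^2}$, every set of at most $2k_0$ points of $\xi$ satisfies $\|\sum aa^\top\|\le C_2b^4$, with $C_2\ge1$ universal. With (a), this gives, for $x,y\in\ms B$,
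\[
|\nabla W_\xi(y)-\nabla W_\xi(x)|^2\le C_2b^4\sum_{a\in\xi}\{\phi'(\ps ay)-\phi'(\ps ax)\}^2 .
\]
Apply \ref{F:convex} to $\phi$, whose derivative is $2\beta w^{-2}$-Lipschitz, and sum over $a$. With $c_1=1/(2C_2)$, we obtain
\begin{equation}\label{eq:coco}
W_\xi(y)\ge W_\xi(x)+\ps{\nabla W_\xi(x)}{y-x}+\frac{|\nabla W_\xi(y)-\nabla W_\xi(x)|^2}{2\kappa_0}\qquad(x,y\in\ms B).
\end{equation}
We now use the interpolation argument of \citet{thg}. Let $W$ be the Legendre transform of
\[
H(p)=\sup_{y\in\ms B}\Bigl\{\ps py-W_\xi(y)+\frac{|p-\nabla W_\xi(y)|^2}{2\kappa_0}\Bigr\}.
\]
The function $H$ is even and $\kappa_0^{-1}$-strongly convex, so $W$ is even and convex with $\kappa_0$-Lipschitz gradient. For $x\in\ms B$ we have $H(p)\ge\ps px-W_\xi(x)$ for all $p$, with equality at $p=\nabla W_\xi(x)$ by \eqref{eq:coco}. Hence $W=W_\xi$ on $\ms B$. Also $W\ge W(0)=0$.

(c) Let $\cZ_\xi=\gamma(e^{-W_\xi})$, which has mean $\bar\cZ$. By \eqref{eq:q}, adding a point to $\xi$ changes $\cZ_\xi$ by at most $q\cZ_\xi$. So \ref{F:poisson} gives
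\[
\Var\cZ_\xi\le Mq^2\,\E\cZ_\xi^2\le4e^{-4\Lambda}\,\E\cZ_\xi^2 .
\]
By Chebyshev's inequality, $\cZ_\xi\ge\bar\cZ/2$ with probability at least $3/4$.

By \eqref{eq:cap}, $\bar\cZ\ge\gamma(\ms B)e^{-C_1K}\ge e^{-C_1K}/2$. By \ref{F:gauss}, $\gamma(\ms S^c)\le2e^{-cd/b^4}$. Taking $c_0\le c/(2C_1)$ gives $\gamma(\ms S^c)\le e^{-6\Lambda}\bar\cZ$. Therefore $\gamma(e^{-W})\ge\cZ_\xi-\gamma(\ms S^c)\ge\bar\cZ/3\ge e^{-d/\Lambda}$, and $\pi_0(\ms S^c)\le3e^{-6\Lambda}\le e^{-5\Lambda}$. Let $\ms G$ be the intersection of the three events used.
\end{proof}

Put
\[
N=Kbw,\qquad J=\frac{N\beta^2}{w^2}=\frac{c_0c_1^2\,d\sqrt{\kappa_0}}{b^{14}} .
\]
Then $J\le d^2\le e^{2\Lambda}$. The hypothesis on $d$ makes $N\ge N\beta^2=c_0c_1^2d/(b^{16}\sqrt{\kappa_0})$ larger than any prescribed multiple of $\Lambda$. The next lemma bounds the average contribution of a single move.

\begin{lemma}\label{lem:twopoint}
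For all $x,y\in\ms S$, $\ell_0\in\R$ and $n\le e^\Lambda$,
\[
D_I(x,y)\ \E\Bigl[e^{-\{W_\xi(x)+W_\xi(y)\}/2}\,\omega_n\bigl(\ell_0+W_\xi(x)-W_\xi(y)\bigr)\Bigr]\le\frac{C\Lambda}{J}\sqrt{\zeta(x)\zeta(y)} .
\]
\end{lemma}

\begin{proof}
Write $\phi_x(a)=\phi(\ps ax)$, $\ell=\ell_0+W_\xi(x)-W_\xi(y)$ and $\sigma^2=JD_I(x,y)$. We may assume $\sigma>0$. By \ref{F:poisson}, the expectation in the statement equals $\sqrt{\zeta(x)\zeta(y)}\,e^{-\mathcal H/2}\,\E'\omega_n(\ell)$. Here
\[
\mathcal H=\int\bigl(e^{-\phi_x/2}-e^{-\phi_y/2}\bigr)^2\rmd\lambda,
\]
and under $\PP'$ the process $\xi$ is Poisson with intensity $\lambda'=e^{-(\phi_x+\phi_y)/2}\lambda$. We must show that
\begin{equation}\label{eq:goal}
\sigma^2e^{-\mathcal H/2}\,\E'\omega_n(\ell)\le C\Lambda .
\end{equation}

Since $\phi$ and $\omega_n$ are even, we may assume $|y|\le|x|$ and $\ps xy\ge0$. For $a\sim\mathrm N(0,I/d)$, write
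\[
t=\ps ax,\qquad t'=\ps ay=\rho t+\upsilon g .
\]
Here $g$ is standard normal and independent of $t$, $\rho=\ps xy/|x|^2\in[0,1]$, and $\upsilon=|y|\sqrt{D_I(x,y)/d}$. In particular $\upsilon\le2$ and $J\upsilon^2\ge\sigma^2/4$.

Consider the rectangle $\ms D=\{b+w\le t\le b+2w,\ -2\le g\le-1\}$. On $\ms D$ we have $t\le b+2/b$, so the Gaussian density of $(t,g)$ is at least $ce^{-b^2/2}$. The component of $a$ in the span of $x$ and $y$ has squared length at most $1/4$ there. By Markov's inequality, the other component has squared length at most $5/4$ with probability at least $1/5$. Hence the image of $\lambda$ under $(t,g)$ has density at least $cKb$ on $\ms D$.

Put $\epsilon=\{(1-\rho)b+\upsilon\}/w$. On $\ms D$ we have $\epsilon\le(t-t')/w\le2\epsilon$ and $t'\ge-4>-b$. Thus $0\le\phi(t')\le\phi(t)\le4\beta$, and the density bound also holds for $\lambda'$. Since $u^2-(u-\delta)_+^2\ge\min(1,\delta)$ for $u\ge1$ and $\delta\ge0$,
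\[
\Delta:=\phi(t)-\phi(t')\ge\beta\min(1,\epsilon)\ \text{ on }\ms D,\qquad\text{so}\qquad\mathcal H\ge cN\beta^2\min(1,\epsilon)^2 .
\]
If $\epsilon\ge1/4$, then $e^{-\mathcal H/2}\le e^{-3\Lambda}\le1/(nJ)$, and \eqref{eq:goal} follows from $\sigma^2\le J$ and $\omega_n\le n$.

Suppose that $\epsilon<1/4$. As $\epsilon\ge\upsilon/w$, we have $\mathcal H\ge c\sigma^2$. On $\ms D$ we now have $(t'-b)/w\in[1/2,2]$. For fixed $t$, the function $g\mapsto\Delta$ is therefore monotone, with $r\le|\partial_g\Delta|\le4r$ for $r=\beta\upsilon/w$. Its range contains an interval $\ms I$ of length $r$. For $u\in\R$, a change of variables gives
\[
\int_{-2}^{-1}\{1-\cos(u\Delta)\}\,\rmd g\ge\frac1{4r}\int_{\ms I}\{1-\cos(uv)\}\,\rmd v\ge\frac14\Bigl(1-\Bigl|\frac{\sin(ur/2)}{ur/2}\Bigr|\Bigr)\ge c\min(1,u^2r^2).
\]
Integrate over $t$ and use $Nr^2=J\upsilon^2\ge\sigma^2/4$. This yields
\[
|\E'e^{iu\ell}|=\exp\Bigl(-\int\{1-\cos(u(\phi_x-\phi_y))\}\,\rmd\lambda'\Bigr)\le e^{-cu^2\sigma^2}+e^{-cN}.
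\]
By \ref{F:esseen}, $\PP'(|\ell|\le\delta)\le C\delta/\sigma+Ce^{-cN}$ for all $\delta>0$. Hence
\[
\E'\omega_n(\ell)\le1+\int_1^n\PP'(|\ell|\le1/u)\,\rmd u\le C(1+\Lambda/\sigma).
\]
Multiplying by $\sigma^2e^{-c\sigma^2}$ gives \eqref{eq:goal}.
\end{proof}

Lemma~\ref{lem:twopoint} is a first-moment bound. To turn it into a very strong tail bound, we adapt the presampling technique of cryptography \citep{unruh,coretti} to Poisson processes. For a measurable $\ms R\subset\ms A$ and a finite $\chi\subset\ms R$, let $\PP_{\ms R,\chi}$ be the law of $\chi\cup(\xi\setminus\ms R)$.

\begin{lemma}\label{lem:presampling}
Let $L\ge1$ be an integer, and let $\ms F$ be a measurable set of configurations with $\PP(\xi\in\ms F)>2^{-L}$. There are a union $\ms R$ of at most $2L$ caps $\ms C_x$, $x\in\ms B$, and a finite $\chi\subset\ms R$, such that $\PP_{\ms R,\chi}(\ms F)>0$ and
\[
\E_{\ms R,\chi}[f\mid\ms F]\le2\,\E_{\ms R,\chi}[f]
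\]
whenever $x,y\in\ms B$ and $f\ge0$ depends only on the points in $\ms C_x\cup\ms C_y$.
\end{lemma}

\begin{proof}
Start from $\ms R=\chi=\emptyset$. Suppose that there are $x,y\in\ms B$ and a finite $\chi'\subset(\ms C_x\cup\ms C_y)\setminus\ms R$ with
\[
\PP_{\ms R\cup\ms C_x\cup\ms C_y,\;\chi\cup\chi'}(\ms F)>2\,\PP_{\ms R,\chi}(\ms F).
\]
Then replace $(\ms R,\chi)$ by this larger pair, and repeat. A probability cannot exceed one, so the procedure stops after fewer than $L$ replacements.

For the final pair, condition under $\PP_{\ms R,\chi}$ on the points in $(\ms C_x\cup\ms C_y)\setminus\ms R$. They determine $f$. By the stopping rule, the conditional probability of $\ms F$ is at most $2\PP_{\ms R,\chi}(\ms F)$. Thus $\E_{\ms R,\chi}[f\1_{\ms F}]\le2\,\PP_{\ms R,\chi}(\ms F)\,\E_{\ms R,\chi}[f]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
Let $W$ be the extension of Lemma~\ref{lem:regular}, with $\xi$ conditioned on $\ms G$. Fix a design and $n\le e^\Lambda$. Let $\ms F$ be the set of $\xi\in\ms G$ for which $\cE_n(D_I)>C_3n\Lambda/J$, and let $L=\lceil e^\Lambda\rceil+1$. As $\PP(\xi\in\ms G)\ge1/2$ and $J=cd\sqrt{\kappa_0}\Lambda^{-7}$, it suffices to prove that $\PP(\xi\in\ms F)\le2^{-L}$ for a large universal $C_3$.

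Suppose not, and take $(\ms R,\chi)$ from Lemma~\ref{lem:presampling}. By \eqref{eq:cap}, $\lambda(\ms R)\le2LC_1K$. The set $\chi$ is contained in a member of $\ms G$, so it has at most $2Lk_0$ points. Define
\[
\ms T=\{x\in\ms S:\ \chi\cap\ms C_x=\emptyset,\ \lambda(\ms R\cap\ms C_x)\le1\}.
\]
By \eqref{eq:q} and Markov's inequality, the target attached to any $\xi\in\ms G$ satisfies
\[
\pi_0(\ms T^c)\le e^{-5\Lambda}+2L(k_0+C_1K)\,q\le2e^{-5\Lambda}.
\]
The marginals of $\check\mu_k$ are at most $\pi$. Hence pairs of positions outside $\ms T^2$ contribute at most $4n^2e^{-5\Lambda}\le4n/J$ to $\cE_n(D_I)$.

Now let $x,y\in\ms T$. Under $\PP_{\ms R,\chi}$, the points in $\ms C_x\cup\ms C_y$ have their original law conditioned on $\ms R\cap(\ms C_x\cup\ms C_y)$ being empty. That event has probability at least $e^{-2}$. For every $f\ge0$ depending only on those points, we therefore have
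\begin{equation}\label{eq:dominate}
\E_{\ms R,\chi}[f\mid\ms F]\le2e^2\,\E f .
\end{equation}

Take for $\check\lambda_k$ the sum of $\gamma(\rmd x)\varphi(x,\rmd v)\bar Q_k(z,\rmd z')$ and its transpose, and let $h_k$ be the density of the first summand. Neither depends on $\xi$, and $p_k=e^{-W(x)}h_k/\gamma(e^{-W})$. For $\xi\in\ms G$, at pairs with $x,x'\in\ms T$ and $h_kh_k^\top>0$,
\[
\ell_k=\log\frac{h_k^\top}{h_k}+W_\xi(x)-W_\xi(x'),\qquad
\min(p_k,p_k^\top)\le\frac3{\bar\cZ}\,e^{-\{W_\xi(x)+W_\xi(x')\}/2}\sqrt{h_kh_k^\top}.
\]
By Fubini's theorem, \eqref{eq:dominate} and Lemma~\ref{lem:twopoint},
\[
\E_{\ms R,\chi}[\cE_n(D_I)\mid\ms F]\le\frac{4n}J+\frac{C\Lambda}{J\bar\cZ}\sum_{k=1}^n\int\sqrt{\zeta(x)h_k\,\zeta(x')h_k^\top}\ \rmd\check\lambda_k\le\frac{(4+C)n\Lambda}J .
\]
The last step is the Cauchy--Schwarz inequality with $\int\zeta(x)h_k\,\rmd\check\lambda_k=\bar\cZ$. For $C_3>4+C$, this contradicts the definition of $\ms F$.
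\end{proof}

\subsection{Proof of Proposition~\ref{prop:rotation}}

We test one rotation on many independent proposals, as in the multi-instance arguments for time--space trade-offs \citep{chung}. Let $m=\lfloor d/8\rfloor\ge d/10$. Draw $\tilde x_1,\dots,\tilde x_m$ independently from $\mu$, independently of $O$. Put $x_i=O^\top\tilde x_i$ and draw $y_i\sim\Gamma(x_i,\cdot)$. Let
\[
\ms E_i=\mathrm{span}\{x_j,y_j:j<i\},\qquad\ms F_i=\ms E_i+\R x_i .
\]
Both have dimension at most $d/4$. Let $\Omega_i$ be the event that $(x_i,y_i)$ violates \eqref{eq:aligned} with $\ms E=\ms E_i$.

Reveal $\tilde x_1,x_1,y_1,Oy_1,\tilde x_2,x_2,y_2,Oy_2,\dots$ in this order. Drawing $\tilde x_i$ or $y_i$ gives no new information about $O$. Each other step evaluates $O$ or $O^\top$ at a known vector. By induction and invariance of Haar measure, just before $Oy_i$ is revealed, $O$ is known on $\ms F_i$ and is uniform among the orthogonal maps with that restriction. Once $Oy_i$ is revealed, $\Omega_i$ is determined.

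On $\Omega_i$ we have $y_i\notin\ms F_i$. Let $u_i$ be the normalized component of $y_i$ orthogonal to $\ms F_i$. Then $\Omega_i$ says that $\dist(Ou_i,\ms P+O\ms F_i)<\eta$. The vector $Ou_i$ is conditionally uniform on the unit sphere of $(O\ms F_i)^\perp$. This space contains $(\ms P+O\ms F_i)^\perp$, which has dimension at least $d/4$. By \ref{F:gauss}, $\Omega_i$ has conditional probability at most $(4\eta)^{d/4}$. Hence
\[
\PP(\Omega_1\cap\dots\cap\Omega_m)\le(4\eta)^{md/4}.
\]

Given $O$, the pairs $(x_i,y_i)$ are independent with law $\mu_O(\rmd x)\Gamma(x,\rmd y)$. If no subspace $\ms E$ works for $O$, it follows that $\PP(\Omega_1\cap\dots\cap\Omega_m\mid O)\ge e^{-md}$. By Markov's inequality, this last event has probability at most
\[
(4e^4\eta)^{md/4}\le\bigl(2^{-1-40B/d^2}\bigr)^{d^2/40}\le2^{-B-2}.
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

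Let $n=\lfloor n_*\rfloor$, which we may assume is at least $1$. Both $n$ and $B+2$ are at most $e^\Lambda$. We first find an even $U\in\cU_{d,\kappa}$ such that each design of the architecture has an orthogonal projection $\Pi$ with
\begin{equation}\label{eq:slow}
\cE_n(D_\Pi)\le10^{-5},\qquad\pi_0\{x:|\Pi x|^2<d/10\}\le e^{-cd}.
\end{equation}

\emph{Case 1: the first term attains the maximum in \eqref{eq:nstar}.}
Apply Proposition~\ref{prop:rough} with $\kappa_0=\min\{\kappa/2,\,d^2/(C\Lambda^9)^2\}\ge1$. Then $U=|\cdot|^2/2+W$ belongs to $\cU_{d,\kappa}$. By a union bound, some realization of $W$ satisfies the conclusion of that proposition for all designs of the architecture. If the constant in \eqref{eq:nstar} is small, the first part of \eqref{eq:slow} holds with $\Pi=I$. The second follows from $\pi_0\le e^{d/\Lambda}\gamma$ and \ref{F:gauss}.

\emph{Case 2: the second term attains the maximum.}
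Take $W$ from Proposition~\ref{prop:rough} with $\kappa_0=1$, and put $U_0=|\cdot|^2/2+W$. Fix a subspace $\ms P$ of dimension $\lfloor d/2\rfloor$. Let $T$ act as the identity on $\ms P$ and as multiplication by $\sqrt{\kappa/2}$ on $\ms P^\perp$. Let $O$ be a Haar orthogonal matrix independent of $W$. Then $U(x)=U_0(TOx)$ defines an even member of $\cU_{d,\kappa}$.

Fix a design. Given $O$, the change of variables $x\mapsto TOx$ turns it into another design, run on $U_0$. So Proposition~\ref{prop:rough} gives, with probability at least $1-2^{-B-2}$,
\begin{equation}\label{eq:white}
\cE_n(D_{TO})\le Cn\Lambda^8/d .
\end{equation}
Let $\Gamma(x,\cdot)$ be the law of the position drawn from $\bar Q_k((x,v),\cdot)$, where $v\sim\varphi(x,\cdot)$ and $k$ is uniform on $\{1,\dots,n\}$. This kernel depends on neither $W$ nor $O$. Given $W$, apply Proposition~\ref{prop:rotation} with $\mu\propto e^{-U_0(T\cdot)}$, so that $\mu_O=\pi_0$. The exceptional event exhibited in its proof is jointly measurable in $(W,O)$. A union bound therefore gives one pair $(W,O)$ for which every design satisfies \eqref{eq:white} and has a subspace $\ms E$ as in Proposition~\ref{prop:rotation}.

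Let $\Pi$ be the projection onto $\ms E^\perp$. We have $|Tu|\ge\sqrt{\kappa/2}\,\dist(u,\ms P)$ for all $u$. So a pair satisfying \eqref{eq:aligned} has
\[
\dist(\Pi y,\R\Pi x)=\dist(y,\ms E+\R x)\le\frac{\dist(Oy,\ms P+\R Ox)}\eta\le\frac{\dist(TOy,\R\,TOx)}{\eta\sqrt{\kappa/2}},
\]
that is,
\begin{equation}\label{eq:compare}
D_\Pi(x,y)\le\frac{2\,|TOy|^2}{\eta^2\kappa\,|\Pi y|^2}\,D_{TO}(x,y).
\end{equation}
The subspace $\ms H=\ms P\cap O\ms E^\perp$ has dimension at least $d/5$. As $T$ is symmetric and fixes $\ms H$ pointwise, $|\Pi y|$ is at least the length of the projection of $TOy$ onto $\ms H$. Under $\pi_0$, the law of $TOy$ is at most $e^{d/\Lambda}\gamma$. By \ref{F:gauss}, we have $|\Pi y|^2\ge d/10$ and $|TOy|^2\le2d$ outside a set of $\pi_0$-measure $e^{-cd}$.

The position marginal of $\sum_{k\le n}\check\mu_k$ is at most $n\,\pi_0(\rmd x)\Gamma(x,\rmd y)$, and its $y$-marginal is at most $n\pi_0$. Bounding $D_\Pi\,\omega_n$ by $n$ on the exceptional pairs, we deduce from \eqref{eq:white} and \eqref{eq:compare} that
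\[
\cE_n(D_\Pi)\le\frac{Cn\Lambda^8}{\eta^2\kappa d}+n^2\bigl(e^{-d}+e^{-cd}\bigr).
\]
Since $\eta^2=c\,2^{-80B/d^2}$, this proves \eqref{eq:slow} when the constant in \eqref{eq:nstar} is small.

\emph{Conclusion.}
Fix a design and let $Z_0\sim\pi$. The map $F(x)=\Pi x(\Pi x)^\top/|\Pi x|^2$ satisfies $|F(x)-F(y)|^2=2D_\Pi(x,y)$. Proposition~\ref{prop:diffusive} and \eqref{eq:slow} give
\begin{equation}\label{eq:stuck}
\E\sqrt{D_\Pi(X_0,X_i)}\le1/100\qquad(i\le n).
\end{equation}
If instead $X,X'$ are independent with law $\pi_0$, they are centred with covariance at most $I$. Then $\E\ps{\Pi X}{\Pi X'}^2\le d$, and \eqref{eq:slow} gives
\begin{equation}\label{eq:spread}
\E\{1-D_\Pi(X,X')\}\le100/d+2e^{-cd}\le1/16 .
\end{equation}

Let $f(x)$ be the sign of $\ps G{\Pi x}\ps{G'}{\Pi x}$, where $G,G'$ are independent standard Gaussian vectors. Let $u\in[0,1]$ be the angle between the lines $\R\Pi x$ and $\R\Pi y$, as a fraction of a right angle. Averaging over $G,G'$ gives $\E f(x)f(y)=(1-u)^2$. By concavity of the sine, $u\le\sqrt{D_\Pi}$ and $(1-u)^2\le1-D_\Pi$. Thus $f(x)\ne f(y)$ with probability at most $\sqrt{D_\Pi(x,y)}$, and \eqref{eq:spread} gives $\E\,\pi_0(f)^2\le1/16$.

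Fix $1\le t\le n$. By \eqref{eq:stuck} and Markov's inequality, each of the following conditions fails with probability at most $1/4$ over $(G,G')$:
\[
|\pi_0(f)|\le\frac12,\qquad\PP\{f(X_t)\ne f(X_0)\}\le\frac1{25},\qquad\frac1t\sum_{i=1}^t\PP\{f(X_i)\ne f(X_0)\}\le\frac1{25}.
\]
Choose $f$ satisfying all three. One of its level sets $A$ has $1/4\le\pi_0(A)\le1/2$. Started from $\mu_0=\pi_0(\cdot\mid A)\le4\pi_0$, the chain has $X_t\in A$ with probability at least $21/25$. So $\|\mathrm{Law}(X_t)-\pi_0\|_{\rm TV}>1/4$, which proves (i).

Finally, in stationarity $\E|f(X_0)-\pi_0(f)|=1-\pi_0(f)^2\ge3/4$, while $\E|t^{-1}\sum_if(X_i)-f(X_0)|\le2/25$. This proves (ii). \qed

\section{Proofs of Section~\ref{sec:applications}}

Let $U\in\cU_{d,\kappa}$, $X\sim\pi_0$, $\Sigma=\mathrm{Cov}(X)$ and $\cI=\E\nabla U(X)\nabla U(X)^\top$. As $\nabla U$ is Lipschitz, integration by parts gives $\E\nabla U(X)=0$, $\E\ps{\nabla U(X)}X=d$ and $\cI=\E\nabla^2U(X)$. In particular $I\preceq\cI\preceq\kappa I$.

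\begin{lemma}\label{lem:fisher}
We have $\tr(\Sigma\cI)\le8d\sqrt\kappa$.
\end{lemma}

\begin{proof}
For $\kappa\le64$ this follows from $\Sigma\preceq I$. Otherwise, translate so that $\E X=0$, and let $X'$ be an independent copy of $X$. Put $\epsilon=\kappa^{-1/2}$ and $Y=(1-2\epsilon)X+\epsilon X'$.

By convexity and $U(0)\le\E U(X)$, both $\E U(Y)$ and $\E U(Y+\epsilon X')$ are at most $\E U(X)$. Also $\E\ps{\nabla U(X)}{Y-X}=-2\epsilon d$. Hence \ref{F:convex} gives
\[
\E|\nabla U(Y)-\nabla U(X)|^2\le4\kappa\epsilon d,\qquad\E U(Y)\ge\E U(X)-2\epsilon d .
\]
By convexity again, $\E\ps{\nabla U(Y)}{X'}\le\epsilon^{-1}\E\{U(Y+\epsilon X')-U(Y)\}\le2d$.

Let $\Psi(x')=(1-2\epsilon)\,\E[\nabla U(Y)\mid X'=x']-\epsilon\,\cI x'$. Integration by parts in $X$ shows that its Jacobian matrix is
\[
\epsilon\,\E\bigl[\nabla U(X)\{\nabla U(Y)-\nabla U(X)\}^\top\bigm|X'=x'\bigr].
\]
The coordinates of $\cI^{-1/2}\nabla U(X)$ are orthonormal in $L^2$. The Poincar\'e inequality in \ref{F:lc} and Bessel's inequality therefore give
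\[
\E\bigl|\cI^{-1/2}\{\Psi(X')-\E\Psi(X')\}\bigr|^2\le\epsilon^2\,\E|\nabla U(Y)-\nabla U(X)|^2\le4\epsilon^2d\sqrt\kappa .
\]
Put $\theta=\tr(\Sigma\cI)=\E|\cI^{1/2}X'|^2$. By the Cauchy--Schwarz inequality,
\[
\epsilon\theta=(1-2\epsilon)\,\E\ps{\nabla U(Y)}{X'}-\E\ps{\Psi(X')}{X'}\le2d+2\epsilon\,(d\sqrt\kappa\,\theta)^{1/2}.
\]
Thus $\theta\le(1+\sqrt3)^2d\sqrt\kappa\le8d\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $\bar n=d(\sqrt\kappa+\kappa2^{-B/d^2})$ and $\epsilon=2^{1-B/d^2}$. Since $\kappa\le d^2$, we have $\kappa\le\bar n\le2d^3$.

\emph{The family.}
The set $\{0\preceq\Sigma\preceq I\}$ is an operator-norm ball of radius $1/2$ in dimension at most $d^2$. It has an $\epsilon$-net with at most $(2/\epsilon)^{d^2}=2^B$ elements; one element suffices if $\epsilon>1$. Add $\epsilon I$ to each element. For every $U$, one of the resulting matrices satisfies $\Sigma\preceq\hat\Sigma\preceq\Sigma+2\epsilon I\preceq5I$. By Lemma~\ref{lem:fisher}, $\tr(\hat\Sigma\cI)\le8\bar n$. Let $P$ be the RWM kernel with increments $\delta\sim\mathrm N(0,h^2\hat\Sigma)$. The step size $h$ will depend only on $(d,\kappa,B)$.

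\emph{Acceptance.}
Apply the Brascamp--Lieb inequality to functions of $\nabla U$, mollifying $U$ if necessary. It shows that the law of $\nabla U(X)$ has Poincar\'e constant at most $\kappa$. By \ref{F:lc}, the $L^p$ norm of $|\hat\Sigma^{1/2}\nabla U(X)|$ is at most $\sqrt{8\bar n}+Cp\sqrt\kappa\le Cp\sqrt{\bar n}$. Hence
\[
\|\ps{\nabla U(X)}\delta\|_{L^p}\le Cp^{3/2}h\sqrt{\bar n}.
\]
Take $p=C_4\log d$, with $C_4$ a large constant, and $h=c\,p^{-3/2}\bar n^{-1/2}$, so that $\E|16\ps{\nabla U(X)}\delta|^p\le e^{-p}$.

Let $u(r)=16\{U(X+r\delta)-U(X)\}$. If $u(1)>2$, integrating up to the first time at which $u=2$ gives
\[
\int_0^1(u'(r)-1)_+\1\{u(r)\le2\}\,\rmd r\ge1 .
\]
When $u(r)\le2$, we have $\pi_0(X)\le2\pi_0(X+r\delta)$. Shifting the variable $X$ by $r\delta$ therefore yields
\[
\PP\{u(1)>2\}\le2\,\E\bigl(16\ps{\nabla U(X)}\delta-1\bigr)_+\le2e^{-p}.
\]
A proposal with $u(1)\le2$ is rejected with probability at most $1/8$. So the rejection probability of $P$ is at most $1/4$ outside a set $\ms N$ with $\pi_0(\ms N)\le16e^{-p}$.

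\emph{Conductance.}
Measure distances in the norm $|\hat\Sigma^{-1/2}\cdot|$. If $x,y\notin\ms N$ are within distance $h/4$, their proposal laws are within $1/8$ in total variation, so $\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le5/8$. Given $A$ with $\pi_0(A)\le1/2$, put $\Theta=\int_AP(x,A^c)\pi_0(\rmd x)$ and
\[
A_1=\{x\in A\setminus\ms N:P(x,A^c)<1/8\},\qquad A_2=\{x\in A^c\setminus\ms N:P(x,A)<1/8\}.
\]
These sets are at distance at least $h/4$. By reversibility, the remaining set $A_3$ satisfies $\pi_0(A_3)\le16\Theta+\pi_0(\ms N)$.

Put $\psi=ch(\log d)^{-1/2}\le1$. By \ref{F:kls}, $\pi_0(A_3)\ge\psi\{\pi_0(A)-\pi_0(A_3)\}$, so $\pi_0(A_3)\ge\psi\pi_0(A)/2$. Since $\bar n\le2d^3$, a large $C_4$ ensures that $\pi_0(\ms N)\le\psi/200$. Therefore
\[
\Theta\ge\frac\psi{32}\Bigl(\pi_0(A)-\frac1{100}\Bigr).
\]
The lazy version of $P$ is a design with trivial $\ms V$, whose proposal stays put with probability $1/2$. Applying \ref{F:ls} to it with $s=1/100$ gives $\tau\le C\psi^{-2}\le C\bar n\log^4d$.
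\end{proof}

\end{document}
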